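# Online PCA under the Zero-One Loss: Order-Optimal Regret in Polynomial Time with Subspaces of Expected Rank k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Principal Component Analysis with the zero-one loss: in each trial the algorithm picks a subspace and pays one unit if the next instance lies outside it. The instances are arbitrary vectors over any field. We give a randomized algorithm whose subspace has *expected* rank $k$ in every trial and which uses $O(n^2)$ arithmetic operations per trial in dimension $n$. Given a bound $B$ on the loss of the best rank $k$ subspace, its expected regret is at most $\sqrt{2kB}+k$. This is optimal up to a constant factor when $n\ge 2k$ and $B\ge k$. If the rank may never exceed $k$, no polynomial time algorithm has such a bound unless NP = RP.

The algorithm replaces the covariance matrix by a chain of subspaces that is updated with sums and intersections. The analysis also covers matroids and modular lattices. For real instances in the unit ball whose inliers are only within distance $\rho$ of a rank $k$ subspace, a variant has the same kind of bound with expected rank $K\ge k$ and tolerance $\sqrt2\,\rho^{1-k/(K+1)}$. Finally, an online-to-batch conversion computes the noncommutative rank of $m$ matrices of size $n\times n$ deterministically, with $O(m^2n^5)$ operations in the given field.

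**Keywords:** principal component analysis, online learning, robust subspace recovery, matroids, noncommutative rank

## 1. Introduction

Principal Component Analysis (PCA) fits a subspace of rank $k$ to $n$-dimensional data by minimizing a sum of squared distances. Outliers can tilt this subspace, even when all other points lie exactly in a common subspace. The robust version of the problem instead minimizes the *number* of points that the subspace misses. This problem is NP-hard (Khachiyan, 1995).

We consider its online version. In trial $t$ the algorithm chooses a subspace, receives a vector $x^t$, and incurs loss one if $x^t$ is not in the subspace. Its *regret* is its total expected loss minus the loss of the best rank $k$ subspace in hindsight. Nothing is assumed about the number, position or order of the outliers.

For the quadratic loss and instances of norm at most one, Warmuth and Kuzmin (2008) gave an algorithm with $O(n^2)$ time per trial and expected loss at most

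$$\frac{\eta L+(n-k)\log\frac{n}{n-k}}{1-e^{-\eta}}, \tag{1}$$

where $L$ is the loss of the best subspace and $\eta>0$ is a learning rate. Their method needs the loss to be linear in the projection matrix. They point out that for nonlinear losses it gives no bound for the sampled subspace.

We obtain exactly the bound (1), with $O(n^2)$ operations per trial, for the zero-one loss (Theorem 5). We make one concession: the rank of our subspace is random, with expectation $k$. In terms of compression, we use $k$ coordinates per instance on average. The comparator may be granted the same freedom. Some concession is needed, because low regret with rank at most $k$ in every trial is NP-hard (Theorem 15).

The main idea is a substitute for the eigendecomposition. We keep a basis with an integer counter on each vector. When $x^t$ arrives, we expand it in this basis. Among the basis vectors used in the expansion, we evict one with the smallest counter. Then $x^t$ takes its place and inherits that counter plus one. The counters have the two properties of eigenvalues that online PCA needs:

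- The $n-k$ smallest counters sum to at most the loss of *every* rank $k$ subspace.
- The span of the vectors whose counters exceed a threshold misses $x^t$ exactly when one of the other counters is increased.

These properties reduce the problem to learning a subset of $n$ experts.

Earlier efficient methods for robust subspace fitting have guarantees of a different form. Hardt and Moitra (2013) recover the subspace in the batch setting when the inlier fraction exceeds $k/n$ and a general position condition holds. Bhaskara and Kumar (2018) relax both the rank and the number of outliers. So do Zhu and Shen (2022), in an online model where a point is seen before it is embedded. Robust subspace tracking makes structural assumptions on the data (Narayanamurthy and Vaswani, 2018). The regret bounds of Nie et al. (2016) and Buzaglo et al. (2026) are for linear losses. For the zero-one loss, the expert construction of Ben-David et al. (2009) gives regret $O(\sqrt{kT\log T})$ in $T$ trials with rank at most $k$, but it uses about $T^k$ experts. We know of no earlier polynomial time algorithm with sublinear regret on arbitrary sequences, even with expected rank $k$.

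Several of our ingredients are classical. For vector instances, the *batch* problem with a price on the rank is solved by matroid partitioning (Edmonds, 1965). Greedy packing into independent sets is familiar from sparse connectivity certificates (Nagamochi and Ibaraki, 1992). Our eviction rule is a linear algebra version of Space-Saving (Metwally et al., 2005). Replacing two elements by their join and meet is the uncrossing technique of combinatorial optimization. Capped exponential weights come from Warmuth and Kuzmin (2008), and rounding at a random threshold is used, for example, by Hazan and Kale (2012). Our contribution is the lossless online reduction of Section 4 and its consequences.

We first fix the setting (Section 2) and treat subsets of experts (Section 3). We then introduce the chain (Section 4) and lift the expert algorithm to subspaces (Section 5). Section 6 handles noisy inliers, and Section 7 derives exact batch algorithms. Lower bounds are in Section 8 and open problems in Section 9.

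## 2. Setup of Batch and Online PCA with the Zero-One Loss

Let $\mathbb F$ be a field. For subspaces $S,X$ of $\mathbb F^n$, write $S\vee X$ for their sum, $S\wedge X$ for their intersection, and $r(S)$ for the dimension of $S$. The *loss* of $S$ on the instance $X$ is

$$\ell(S,X)=r(S\vee X)-r(S),$$

the number of dimensions of $X$ that $S$ misses. When $X$ is spanned by a vector $x$, this is the zero-one loss $\mathbf 1[x\notin S]$.

Our proofs use few properties of subspaces, so we state them abstractly. A *ranked lattice* is a lattice with least element $\bot$, greatest element $\top$, and a strictly increasing integer function $r$ such that $r(\bot)=0$, $r(\top)=n$ and

$$r(S\vee Y)+r(S\wedge Y)\le r(S)+r(Y). \tag{2}$$

An element $X$ is *admissible* if (2) is an equality for all $S$ and all $Y\le X$. **Instances are always assumed to be admissible.** There are two main examples.

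- In a modular lattice of finite length, every element is admissible. This includes the subspaces of $\mathbb F^n$ and the subgroups of a finite abelian group.
- In the lattice of flats of a matroid of rank $n$, every element of rank at most one is admissible. Centered PCA is the case of affine subspaces, where the rank is the dimension plus one and the instances are points.

For instances $X^1,\dots,X^T$, the batch loss of $H$ is $L(H)=\sum_t\ell(H,X^t)$. An online algorithm chooses its hypothesis for trial $t$ before seeing $X^t$. Expectations are over its internal randomization, and logarithms are natural.

We need two consequences of (2). For all lattice elements $H,S,Y$,

$$\ell(H,S\vee Y)+\ell(H,S\wedge Y)\le \ell(H,S)+\ell(H,Y), \tag{3}$$

$$\ell(S,Y)\le \ell(S,H)+\ell(H,Y). \tag{4}$$

To see both, apply (2) to $H\vee S$ and $H\vee Y$. For (3), use that their meet is at least $H\vee(S\wedge Y)$. For (4), use that their meet is at least $H$ and their join is at least $S\vee Y$.

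## 3. Learning as Well as the Best Subset with a Random Threshold

We begin with $n$ experts. In trial $t$ the algorithm picks a set $I^t\subseteq\{1,\dots,n\}$, receives $\chi^t\in\{0,1\}^n$, and incurs loss $\sum_{i\notin I^t}\chi_i^t$. Let $d^t=\chi^1+\dots+\chi^t$ be the vector of *counters*, with $d^0=0$.

We use the capped exponential weight function $\omega(u)=\min(1,e^{-\eta u})$. Warmuth and Kuzmin (2008) decompose such weights into sets of equal size. We round them at a threshold instead, so that the chosen set always consists of the experts with the largest counters.

> **Algorithm 1: Capped Threshold**
>
> **input:** counters $d\in\mathbb Z^n$, an integer $1\le k<n$, and $\eta>0$
>
> 1. Find $a\in\mathbb R$ with $\sum_i\omega(d_i-a)=n-k$.
> 2. Draw $\xi$ from the exponential distribution with mean one.
> 3. **return** the level $J=\lfloor a+\xi/\eta\rfloor+1$ and the set $I=\{i:d_i\ge J\}$.

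The sum in step 1 increases continuously from $0$ to $n$ as a function of $a$, so a solution exists. It can be found by sorting the counters. Since

$$\Pr(i\notin I)=\Pr(a+\xi/\eta\ge d_i)=\omega(d_i-a),$$

we have $\mathbb E|I|=k$.

**Theorem 1** *Let $I^t$ be drawn by Algorithm 1 from $d^{t-1}$. For any $\chi^1,\dots,\chi^T\in\{0,1\}^n$, the total expected loss is at most (1), where $L$ is the sum of the $n-k$ smallest components of $d^T$.*

**Proof** Let $G(u)=u$ for $u\le0$ and $G(u)=(1-e^{-\eta u})/\eta$ for $u>0$. Then $G$ is concave, $G'=\omega$, and $G(u)\le\min(u,1/\eta)$. Define

$$\Phi(d)=\max_{a\in\mathbb R}\Big(\sum_iG(d_i-a)+(n-k)a\Big).$$

The maximum is attained at the value $a$ of step 1.

For $s\ge0$ we have $\omega(u+s)\ge e^{-\eta s}\omega(u)$. Integrating gives $G(u+1)-G(u)\ge\omega(u)(1-e^{-\eta})/\eta$. We lower bound $\Phi(d^t)$ by using the maximizer $a$ for $d^{t-1}$:

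$$\Phi(d^t)-\Phi(d^{t-1})\ \ge\ \frac{1-e^{-\eta}}{\eta}\sum_i\chi_i^t\,\omega(d_i^{t-1}-a).$$

The last sum is the expected loss in trial $t$.

Applying $G\le1/\eta$ to the $k$ largest counters and $G(u)\le u$ to the others gives $\Phi(d^T)\le L+k/\eta$. For $d^0=0$ the maximizer satisfies $e^{\eta a}=(n-k)/n$, so $\eta\Phi(0)=k-(n-k)\log\frac n{n-k}$. Summing over the trials proves the bound. ■

Note that $(n-k)\log\frac n{n-k}\le k$. We tune $\eta$ with Lemma 4 of Freund and Schapire (1997): if $0\le L\le B$, $B>0$, $D>0$ and $\eta=\log(1+\sqrt{2D/B})$, then

$$\frac{\eta L+D}{1-e^{-\eta}}\le L+\sqrt{2DB}+D. \tag{5}$$

## 4. A Chain of Subspaces in Place of the Covariance Matrix

A *chain* is a sequence $(S_j)_{j\in\mathbb Z}$ of lattice elements such that $S_j\ge S_{j+1}$, $S_j=\top$ for $j\le0$, and $S_j=\bot$ for all large $j$. We call $S_j$ *level* $j$. The *counters* of the chain are

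$$d_i=\max\{j:r(S_j)\ge i\},\qquad i=1,\dots,n.$$

They satisfy $d_1\ge\dots\ge d_n\ge0$ and

$$d_i\ge j\iff i\le r(S_j). \tag{6}$$

The counters play the role of eigenvalues, and $S_j$ plays the role of the span of the eigenvectors with eigenvalue at least $j$.

The *initial chain* has $S_j=\bot$ for all $j\ge1$. To *insert* an instance $X$, we replace all levels simultaneously by

$$S_j'=S_j\vee(X\wedge S_{j-1}). \tag{7}$$

The old and new levels interlace:

$$S_j\le S'_j\le S_{j-1}. \tag{8}$$

Hence $(S_j')$ is again a chain, and its counters are $d'=d+\chi$ for some $\chi\in\{0,1\}^n$. This vector $\chi$ will be the instance given to the expert algorithm. The first lemma says that it records the loss of every level exactly.

**Lemma 2** *For every $J\in\mathbb Z$,*

$$\ell(S_J,X)=\sum_{i>r(S_J)}\chi_i.$$

*In particular, $\sum_i\chi_i=r(X)$.*

**Proof** Both sides vanish for $J\le0$. Let $J\ge1$ and put $X_j=X\wedge S_j$. Then $X_0=X$, $S'_j=S_j\vee X_{j-1}$ and $S_j\wedge X_{j-1}=X_j$. Since $X$ is admissible,

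$$r(S'_j)-r(S_j)=r(X_{j-1})-r(X_j).$$

By (6), the left side counts the indices $i$ with $d_i=j-1$ and $\chi_i=1$. Summing over $j=1,\dots,J$ gives

$$\sum_{i:\,d_i<J}\chi_i=r(X)-r(X\wedge S_J)=\ell(S_J,X).$$

By (6) again, $d_i<J$ means $i>r(S_J)$. The last claim is the case $S_J=\bot$. ■

The second lemma is the analogue of the fact that the smallest eigenvalues of the covariance matrix lower bound the quadratic loss.

**Lemma 3** *Insert $X^1,\dots,X^T$ into the initial chain, and let $(S_j)$ and $d$ be the resulting chain and counters. For every lattice element $H$ and integer $h$ with $r(H)\le h\le n$,*

$$\sum_{i>h}d_i=\sum_{j\ge1}\big(r(S_j)-h\big)_+\le L(H).$$

**Proof** The equality follows from (6) by counting the pairs $(i,j)$ with $i>h$ and $1\le j\le d_i$.

Now consider one insertion, with $X_j$ as in the previous proof. Applying (3) to $S_j$ and $X_{j-1}$ gives

$$\ell(H,S'_j)-\ell(H,S_j)\le\ell(H,X_{j-1})-\ell(H,X_j).$$

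The right sides telescope, so $\sum_{j\ge1}\ell(H,S_j)$ increases by at most $\ell(H,X)$. This sum starts at zero and therefore ends at most at $L(H)$. Finally, $\ell(H,S_j)\ge(r(S_j)-h)_+$. ■

A chain has at most $n+1$ distinct elements, and (7) changes level $j$ only if $S_j\ne S_{j-1}$. An insertion therefore takes $O(n)$ joins, meets and rank evaluations.

For subspaces there is a more direct implementation. We store a basis $b_1,\dots,b_n$ of $\mathbb F^n$ with $S_j=\operatorname{span}\{b_i:d_i\ge j\}$, together with the inverse of the basis matrix. Initially this is the standard basis. The *pivot* of a nonzero vector is the position of its last nonzero coordinate in the stored basis.

> **Algorithm 2: Insertion for Subspaces**
>
> **input:** the basis, its counters, and $q\le n$ vectors that span $X$
>
> 1. By Gaussian elimination, find a basis of $X$ whose vectors have distinct pivots.
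> 2. For each of these vectors $x$, with pivot $p$, set $b_p:=x$ and $d_p:=d_p+1$.
> 3. Reorder the basis so that the counters are nonincreasing.

**Lemma 4** *Algorithm 2 performs the update (7) with $O(qn^2)$ field operations.*

**Proof** Each $S_j$ is spanned by an initial segment of the basis. The pivot of a combination of vectors with distinct pivots is the largest pivot involved. So $X\cap S_{j-1}$ is spanned by those vectors from step 1 whose pivot $p$ has $d_p\ge j-1$.

The replacements in step 2 form a triangular change of basis, which preserves the span of each initial segment. After the increments, the vectors with counter at least $j$ are those whose old counter was at least $j$, together with the new vectors whose old counter was $j-1$. They span $S_j+(X\cap S_{j-1})$.

Computing coordinates and eliminating costs $O(qn^2)$. Each replacement is a rank one update of the inverse and costs $O(n^2)$. ■

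For a single vector, Algorithm 2 is the eviction rule from the introduction. The basis then consists of instances and standard basis vectors, so over $\mathbb Q$ all stored entries have polynomial bit length. For instances of higher rank over infinite fields, we bound only the number of field operations.

## 5. Online PCA with the Zero-One Loss

We now run the expert algorithm on the counters of the chain.

> **Algorithm 3: Zero-One Online PCA**
>
> **input:** an integer $1\le k<n$ and $\eta>0$
>
> Start with the initial chain. **For** $t=1,\dots,T$:
>
> 1. Apply Algorithm 1 to the counters to draw a level $J$.
> 2. Predict with $P^t=S_J$.
> 3. Receive $X^t$ and incur loss $\ell(P^t,X^t)$.
> 4. Insert $X^t$ into the chain.

**Theorem 5** *In any ranked lattice and for any sequence of admissible instances, Algorithm 3 satisfies $\mathbb E\,r(P^t)=k$ in every trial. For every $H$ with $r(H)\le k$,*

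$$\sum_{t=1}^T\mathbb E\,\ell(P^t,X^t)\le\frac{\eta L(H)+(n-k)\log\frac n{n-k}}{1-e^{-\eta}}.$$

*The bound also holds, with $\mathbb E L(H)$ in place of $L(H)$, for every random $H$ with $\mathbb E\,r(H)\le k$. For vector instances in $\mathbb F^n$, a trial takes $O(n^2)$ arithmetic operations.*

**Proof** Let $\chi^t$ be the change of the counters in trial $t$. These vectors depend only on the instances. By (6), the set returned by Algorithm 1 is $I^t=\{1,\dots,r(P^t)\}$. Hence $\mathbb E\,r(P^t)=\mathbb E|I^t|=k$.

By Lemma 2, the loss of $P^t$ on $X^t$ equals the loss of $I^t$ on $\chi^t$. Theorem 1 therefore bounds the total expected loss by (1) with $L=\tau(k)$, where $\tau(h)=\sum_{i>h}d_i^T$. Lemma 3 gives $\tau(k)\le L(H)$.

Since the counters are sorted, $\tau(h)\ge\tau(k)-d^T_k\,(h-k)$ for all $h$. For a random $H$ we thus get $\mathbb EL(H)\ge\mathbb E\,\tau(r(H))\ge\tau(k)$. The operation count follows from Lemma 4. ■

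If the best rank $k$ subspace has loss at most $B$, then (5) with $D=k$ gives

$$(\text{expected loss of algorithm})-(\text{loss of best rank }k\text{ subspace})\le\sqrt{2kB}+k. \tag{9}$$

For vector instances one can always take $B=T$. The thresholds are drawn independently in each trial. So by Hoeffding's inequality, with probability at least $1-\delta$ the average rank over the $T$ trials is within $n\sqrt{\log(2/\delta)/(2T)}$ of $k$.

### 5.1 Alternate Algorithms Based on the Same Chain

Other rules for choosing a level give other guarantees. The first respects a fixed limit $K$ on the rank, at the price of a factor in front of the comparator's loss. Section 8 shows that no deterministic algorithm for subspaces has a smaller factor.

**Theorem 6** *Let $k\le K<n$. The algorithm that predicts with the first level of rank at most $K$ has total loss at most*

$$\frac{K+1}{K+1-k}\,L(H)+k$$

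*for every $H$ with $r(H)\le k$.*

**Proof** Levels only grow, so the index $J_t\ge1$ used in trial $t$ is nondecreasing in $t$. By the proof of Lemma 2, the loss in trial $t$ equals the increase of $\sum_{j=1}^{J_t}r(S_j)$ in that trial. The total loss is therefore at most the final value of $\sum_{j=1}^{J_T}r(S_j)$. By Lemma 3, this is at most $L(H)+kJ_T$.

The levels $1,\dots,J_T-1$ have rank at least $K+1$. So Lemma 3 also gives $(J_T-1)(K+1-k)\le L(H)$. Combining the two inequalities proves the bound. ■

The second rule is for a problem that needs no relaxation at all. We drop the rank constraint and charge for superfluous dimensions as well as missing ones:

$$\Delta(S,X)=\ell(S,X)+\ell(X,S)=2\ell(S,X)+r(S)-r(X).$$

For subspaces this is the distance used in network coding (Kötter and Kschischang, 2008). Fix $p\in(0,1)$ and let

$$\sigma_t(j)=\frac{p\,e^{-\eta(t-1-j)}}{p\,e^{-\eta(t-1-j)}+(1-p)\,e^{-\eta j}}.$$

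In trial $t$, draw $u$ uniformly from $(0,1)$. Predict with $P^t=S_J$, where $J$ is the least integer with $\sigma_t(J)>u$.

**Theorem 7** *For every $H$, with $h=r(H)$, this rule satisfies*

$$\sum_t\mathbb E\,\Delta(P^t,X^t)\le\frac{\eta\sum_t\Delta(H,X^t)+h\log\frac1p+(n-h)\log\frac1{1-p}}{1-e^{-\eta}}.$$

**Proof** By Lemma 2, $\Delta(P^t,X^t)$ is the Hamming distance between $\chi^t$ and the indicator vector of $\{1,\dots,r(P^t)\}$. By Lemmas 2 and 3, $\sum_t\Delta(H,X^t)$ is at least the total Hamming distance between the vectors $\chi^t$ and the indicator vector of $\{1,\dots,h\}$.

By (6), coordinate $i$ is predicted to be one with probability $\sigma_t(d_i^{t-1})$. This is the Hedge Algorithm for the two experts "one" and "zero" with prior $(p,1-p)$. Against an expert with loss $L$ and prior weight $w$, Hedge has expected loss at most $(\eta L+\log\frac1w)/(1-e^{-\eta})$ (Freund and Schapire, 1997). Summing over the coordinates proves the claim. ■

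Suppose that $h\le k\le n/2$ and that the total distance of $H$ is at most $B$. Then $p=k/n$ and (5) give regret at most $\sqrt{2Bk\log(en/k)}+k\log(en/k)$.

### 5.2 Shifting Subspaces and Bounded Memory

To follow data that change over time, the algorithm has to forget. We keep only $M$ levels and occasionally decrement all positive counters, as in the frequent items algorithm of Misra and Gries (1982). In this subsection the instances have rank at most one.

> **Algorithm 4: Zero-One Online PCA with Forgetting**
>
> Start with $S_1=\dots=S_M=\bot$. **For** $t=1,\dots,T$:
>
> 1. Predict with a uniformly random level $P^t$ among $S_1,\dots,S_M$, and receive $X^t$.
> 2. If $X^t\not\le S_M$, replace the first $S_j$ with $X^t\not\le S_j$ by $S_j\vee X^t$.
> 3. If $\sum_jr(S_j)>kM$, replace $(S_1,\dots,S_M)$ by $(S_2,\dots,S_M,\bot)$.

The levels stay nested, and $\sum_jr(S_j)\le kM$ after every trial. Hence $\mathbb E\,r(P^t)\le k$. For subspaces it suffices to store a basis of $S_1$ with counters, which is at most $kM+1$ vectors.

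**Theorem 8** *Let the instances have rank at most one. Let $H^1,\dots,H^T$ have rank at most $k$, and put $V=\sum_{t<T}\Delta(H^t,H^{t+1})$. Then Algorithm 4 satisfies*

$$\sum_t\mathbb E\,\ell(P^t,X^t)\le\sum_t\ell(H^t,X^t)+\frac{M(k+V)}2+\frac TM.$$

**Proof** Write $r_j=r(S_j)$. For the current comparator $H$, define

$$\begin{aligned}\Xi&=\sum_{j=1}^M\Big((2j-1)\,\ell(H,S_j)+(2M-2j+1)\,\ell(S_j,H)\Big)\\&=2M\sum_{j}\ell(H,S_j)+M^2r(H)-\sum_{j}(2M-2j+1)\,r_j.\end{aligned}$$

This potential is nonnegative and is initially at most $kM^2$. By (4) and the first expression, moving from $H^t$ to $H^{t+1}$ increases it by at most $M^2\Delta(H^t,H^{t+1})$.

If step 2 changes level $j$, the expected loss of the trial is $(M-j+1)/M$. By (3) and the second expression, $\Xi$ increases by at most

$$2M\ell(H^t,X^t)-(2M-2j+1)=2M\big(\ell(H^t,X^t)-\mathbb E\,\ell(P^t,X^t)\big)+1.$$

If no level changes, the algorithm has loss zero and the right side is still an upper bound.

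When step 3 is executed, $\Xi$ changes by

$$2M\big(r_1-\ell(H,S_1)\big)+r_1-2\sum_jr_j\ \le\ 2Mk+r_1-2kM=r_1.$$

This step lowers $\sum_jr_j$ by $r_1$, and each trial raises that sum by at most one. So all executions of step 3 together contribute at most $T$. Altogether,

$$0\le M^2(k+V)+2M\sum_t\big(\ell(H^t,X^t)-\mathbb E\,\ell(P^t,X^t)\big)+2T.$$

Dividing by $2M$ completes the proof. ■

If $V$ is known and $k+V\le T$, then $M=\lceil\sqrt{2T/(k+V)}\,\rceil$ gives regret $O(\sqrt{(k+V)T})$.

## 6. Instances That Are Only Close to a Subspace

Now let the instances be vectors in $\mathbb R^n$ of norm at most one. Fix a noise level $0<\rho<1$. The comparator pays only for its outliers:

$$L_\rho(H)=\big|\{t:\operatorname{dist}(x^t,H)>\rho\}\big|,$$

where dist is the Euclidean distance. We give the algorithm expected rank $K$, for an integer $k\le K<n$. We count a miss when the distance to its subspace exceeds

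$$R=\frac{\rho^{\,1-\gamma}}{\sqrt{\gamma^{\gamma}(1-\gamma)^{1-\gamma}}}\ \le\ \sqrt2\,\rho^{\,1-\gamma},\qquad\text{where }\gamma=\frac k{K+1}.$$

Call a list of vectors *separated* if each vector has distance more than $R$ from the span of its predecessors. The next lemma is a volume argument of the kind used for residual based sampling (Bhaskara et al., 2019).

**Lemma 9** *Let $H$ have rank at most $k$. A separated list of vectors of norm at most one contains at most $K$ vectors within distance $\rho$ of $H$.*

**Proof** Suppose it contains $q=K+1$ such vectors. They again form a separated list. Their Gram determinant is the product of their squared distances from the spans of their predecessors, so it exceeds $R^{2q}$.

Let $\mu_1\ge\dots\ge\mu_q$ be the eigenvalues of the Gram matrix. Their sum is at most $q$. The sum $\sum_{i>k}\mu_i$ is the least quadratic loss of a rank $k$ subspace on these vectors, so it is at most $q\rho^2$. By the inequality of arithmetic and geometric means,

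$$\prod_i\mu_i\le\Big(\frac qk\Big)^k\Big(\frac{q\rho^2}{q-k}\Big)^{q-k}=R^{2q},$$

a contradiction. ■

We replace the levels by separated lists. Their spans need not be nested, but it is enough to keep the lists sorted by length.

> **Algorithm 5: Zero-One Online PCA with a Tolerance**
>
> Start with empty lists $Y_1,Y_2,\dots$. **For** $t=1,\dots,T$:
>
> 1. Let $d_i$ be the number of lists of length at least $i$. Apply Algorithm 1, with $K$ in place of $k$, to draw $J$.
> 2. Predict with $P^t=\operatorname{span}Y_J$, or with $P^t=\mathbb R^n$ if $J\le0$. Receive $x^t$.
> 3. Append $x^t$ to the first list whose span has distance more than $R$ from $x^t$, if there is one.
> 4. Reorder the lists by nonincreasing length.

Fewer than $t$ vectors are stored before trial $t$. With an orthonormal basis for each list, the geometric work in that trial is $O(nt)$.

**Theorem 10** *For any sequence of vectors of norm at most one, Algorithm 5 has expected rank $K$ in every trial. For every subspace $H$ of rank at most $k$,*

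$$\sum_t\Pr\big(\operatorname{dist}(x^t,P^t)>R\big)\le\frac{\eta L_\rho(H)+K}{1-e^{-\eta}}.$$

**Proof** The lists are separated and hence linearly independent. Because they are sorted, the set returned by Algorithm 1 is $I^t=\{1,\dots,\dim P^t\}$. So the expected rank is $K$.

Appending $x^t$ to $Y_j$ increases only the counter with index $i=|Y_j|+1$. If $P^t$ misses $x^t$, then $j\le J$, and therefore $i>|Y_J|=\dim P^t$. Thus the loss of $P^t$ is at most the loss of $I^t$.

Each trial contributes to at most one list. By Lemma 9, the final counters satisfy

$$\sum_{i>K}d_i=\sum_j(|Y_j|-K)_+\le L_\rho(H).$$

Theorem 1 now gives the bound. ■

After tuning, the expected number of misses is at most $L_\rho(H)+\sqrt{2KB}+K$ whenever $L_\rho(H)\le B$. The factor in front of the number of outliers is one for every choice of $K$. For example, $K=2k-1$ gives $R=\sqrt{2\rho}$. For $0<\varepsilon\le1$, expected rank $O(\frac k\varepsilon\log\frac e{\varepsilon\rho})$ suffices for $R\le(1+\varepsilon)\rho$.

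By combining several scales, one sequence of subspaces handles many robust losses at once.

**Corollary 11** *For every integer $Q\ge1$ and $\eta>0$ there is a polynomial time algorithm with expected rank at most $kQ^2$ and the following property. For all instances of norm at most one, all $H$ of rank at most $k$, and all nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(2^{-Q-1})=0$,*

$$\sum_t\mathbb E\,\varphi\Big(\frac{\operatorname{dist}(x^t,P^t)}6\Big)\le\frac{\eta\sum_t\varphi(\operatorname{dist}(x^t,H))+kQ}{1-e^{-\eta}}.$$

**Proof** If $kQ\ge n$, predict with $\mathbb R^n$. Otherwise run Algorithm 5 with $K=kQ$ for each $\rho_i=2^{-i}$, $i=1,\dots,Q$, and predict with the sum of the $Q$ subspaces. Since $\gamma<1/Q$, the $i$th tolerance is at most $2\sqrt2\rho_i<3\rho_i$.

Let $c_i=\varphi(2^{-i})-\varphi(2^{-i-1})$. These weights are nonnegative and sum to at most one. For $z\in[0,1]$, telescoping gives

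$$\sum_{i=1}^Qc_i\mathbf 1[z>\rho_i]\le\varphi(z),\qquad\sum_{i=1}^Qc_i\mathbf 1[z>3\rho_i]\ge\varphi(z/6).$$

Multiply the $i$th bound from Theorem 10 by $c_i$ and sum. ■

## 7. Converting the Online Algorithm to an Exact Batch Algorithm

We return to ranked lattices. Given admissible elements $X^1,\dots,X^m$ and an integer price $\lambda\ge0$, we want to minimize

$$f(S)=\sum_{u=1}^m\ell(S,X^u)+\lambda\,r(S).$$

For $m=2\lambda$, the minimizers are the medians of the $X^u$ in the distance $\Delta$. We pass through the data repeatedly. Since $f$ takes integer values, an average regret below one yields an exact minimizer.

> **Algorithm 6: Batch Minimization**
>
> Start with the initial chain and let $N=\lfloor(m+1)n^2/8\rfloor+1$. **For** $q=1,\dots,N$:
>
> 1. Insert $X^1,\dots,X^m$.
> 2. With the current counters, find $s\in\{0,\dots,n\}$ that minimizes
> $$\Psi_q(s)=\sum_{i>s}d_i+\lambda qs+\tfrac{m+1}2\,s(n-s).$$
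> 3. Let $C_q$ be the element of the chain that has rank $s$.
>
> **return** the $C_q$ with the smallest value of $f$.

**Theorem 12** *Algorithm 6 is well defined and returns a minimizer of $f$ over the whole lattice. It uses $O(m^2n^3)$ joins, meets and rank evaluations. For subspaces of $\mathbb F^n$ it uses $O(m^2n^5)$ field operations.*

**Proof** We first show that the chain has an element of rank $s$ and that this element belonged to the chain throughout pass $q$. This is clear for $s=0$ and $s=n$.

Otherwise the second difference of $\Psi_q$ at its minimizer is nonnegative, which means $d_s-d_{s+1}\ge m+1$. Put $J=d_{s+1}+1$. By (6), the levels $S_J$ and $S_{J+m}$ both have rank $s$, so they are equal. Any chain $(\widetilde S_j)$ that occurred during the pass is at most $m$ insertions older than the current one. Hence (8) gives $S_{J+m}\le\widetilde S_J\le S_J$, and level $J$ equaled $C_q$ during the entire pass.

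By Lemma 2, $\sum_{i>s}d_i$ therefore increased by exactly $\sum_u\ell(C_q,X^u)$ in pass $q$. With $\Psi_0$ defined from the initial chain, it follows that

$$\min\Psi_q=\Psi_{q-1}(s)+f(C_q)\ge\min\Psi_{q-1}+f(C_q).$$

Also $\min\Psi_0=0$. For any $H$, Lemma 3 now yields

$$\sum_{q=1}^Nf(C_q)\le\Psi_N(r(H))\le Nf(H)+\frac{(m+1)n^2}8<N\big(f(H)+1\big).$$

Thus some $C_q$ has $f(C_q)<f(H)+1$, and by integrality $f(C_q)\le f(H)$.

There are $mN=O(m^2n^2)$ insertions. Each takes $O(n)$ lattice operations, or $O(n^3)$ field operations by Lemma 4. The values $f(C_q)$ can be read off the counters. ■

As an application, let $A_1,\dots,A_m\in\mathbb F^{n\times n}$, and write $\mathcal AU=\sum_iA_iU$ for a subspace $U$. The *noncommutative rank* is the rank of $\sum_iz_iA_i$ over the free skew field in the variables $z_i$. Fortin and Reutenauer (2004) showed that it equals

$$n+\min_U\,(\dim\mathcal AU-\dim U). \tag{10}$$

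**Corollary 13** *Over any field $\mathbb F$, the noncommutative rank and a minimizer of (10) can be computed deterministically with $O(m^2n^5)$ operations in $\mathbb F$.*

**Proof** Apply Theorem 12 in $\mathbb F^n\oplus\mathbb F^n$ with $\lambda=m$ and the following $2m$ instances: one copy of $E_1=\mathbb F^n\oplus0$, then $m-1$ copies of $E_2=0\oplus\mathbb F^n$, and the graphs $\Gamma_i=\{(x,A_ix):x\in\mathbb F^n\}$. Then

$$f(S)-2mn=m\dim S-\dim(S\cap E_1)-(m-1)\dim(S\cap E_2)-\sum_i\dim(S\cap\Gamma_i).$$

For $S=U\oplus\mathcal AU$, the right side equals $\dim\mathcal AU-\dim U$.

Conversely, given any $S$, write $S\cap E_1=U\oplus0$ and $S\cap E_2=0\oplus W$. Let $U_i=\{x\in U:A_ix\in W\}$ and $U'=\bigcap_iU_i$. The subspace $U\oplus W$ has some codimension $\delta$ in $S$, so $\dim(S\cap\Gamma_i)\le\dim U_i+\delta$. Therefore

$$\begin{aligned}f(S)-2mn&\ge\dim W-\dim U+\sum_i(\dim U-\dim U_i)\\&\ge\dim W-\dim U'\ \ge\ \dim\mathcal AU'-\dim U'.\end{aligned}$$

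So $\min f-2mn$ equals the minimum in (10), and a minimizer $S$ of $f$ yields a minimizer $U'$. ■

Polynomial time algorithms for the noncommutative rank were already known. They are based on operator scaling (Garg et al., 2020), on blow-ups of the matrix space (Ivanyos et al., 2018), or on proximal steps in a CAT(0) space of flags (Hamada and Hirai, 2021). The last approach is the closest to ours, since it also moves through chains in a modular lattice. Algorithm 6 needs only Gaussian elimination and integer counters, and no field extension. It runs in polynomial time over finite fields. Over $\mathbb Q$ we do not bound the bit length of its intermediate numbers.

## 8. Lower Bounds

We first show that the factor in Theorem 6 is optimal for deterministic algorithms, using the paging adversary of Sleator and Tarjan (1985). A subspace of rank at most $K$ misses one of the standard basis vectors $e_1,\dots,e_{K+1}$, and the adversary presents that vector. The algorithm then has loss $T$. The span of the $k$ most frequent vectors has loss at most $T(K+1-k)/(K+1)$.

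Next, (9) is tight up to a constant factor, even among algorithms that control only their expected rank. The argument is the usual one for experts; see Nie et al. (2016) for the quadratic loss.

**Theorem 14** *Let $n\ge2k$ and let $B\ge k$ be an integer. Consider any algorithm for $\mathbb F^n$ that has expected rank at most $k$ in every trial. There is a sequence of vectors on which the best rank $k$ subspace has loss at most $B$ and the expected regret is at least $\frac14\sqrt{2kB}$.*

**Proof** Draw $T=2B$ instances independently and uniformly from $e_1,\dots,e_{2k}$. A subspace of rank $s$ contains at most $s$ of these vectors. So the algorithm has expected loss at least $T/2=B$.

Let $Z_i$ be the number of occurrences of $e_{2i-1}$ minus that of $e_{2i}$. Taking the more frequent vector of each pair gives a rank $k$ subspace with loss $B-\frac12\sum_i|Z_i|\le B$. With $\sigma^2=T/k\ge1$, we have $\mathbb EZ_i^2=\sigma^2$ and $\mathbb EZ_i^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives

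$$\mathbb E|Z_i|\ge(\mathbb EZ_i^2)^{3/2}(\mathbb EZ_i^4)^{-1/2}\ge\sigma/2.$$

The regret, averaged over the sequences, is thus at least $k\sigma/4=\frac14\sqrt{2kB}$. Some sequence attains at least the average. ■

Finally, the random rank in Theorem 5 cannot be replaced by a fixed one.

**Theorem 15** *Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. Suppose a randomized algorithm, given $n$, $k$ and $T$, runs in polynomial time and always outputs a basis of a subspace of rank at most $k$. If its expected regret on every sequence of vectors is at most $p(n)T^{1-c}$, for a polynomial $p$ and a constant $c>0$, then NP = RP.*

**Proof** Given a simple graph with $n$ vertices and edge set $E$, represent each edge $uv$ by the vector $e_u-e_v$. Suppose the edges contained in a subspace form components with $r_1+1,r_2+1,\dots$ vertices. Then these edges span a space of dimension $\sum_ir_i$, and there are at most $\sum_i\binom{r_i+1}2$ of them. So a subspace of rank at most $k$ contains at most $\binom{k+1}2$ edges, with equality exactly when they form a clique on $k+1$ vertices.

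Run the algorithm on $T=\lceil(2|E|\,p(n))^{1/c}\rceil$ independent uniformly random edges. Its expected regret per trial is at most $1/(2|E|)$. If the graph has a clique on $k+1$ vertices, then the subspace from a uniformly random trial contains at least $\binom{k+1}2-\frac12$ edges in expectation. It therefore reveals such a clique with probability at least $1/2$. This puts the clique problem in RP. ■

## 9. Conclusions

We showed that the regret bound of online PCA does not depend on the loss being linear in a matrix parameter. For the zero-one loss, a chain of subspaces supplies integer counters that can be used in place of eigenvalues. Capping them gives the same bound with the same number of operations, provided that the rank is constrained in expectation. The same chain gives algorithms for the subspace distance, for shifting data, and for exact batch minimization.

Three questions remain open. First, we have no lower bound for the tradeoff between rank and tolerance in Theorem 10. Can a polynomial time algorithm have sublinear regret with expected rank $O(k)$ and tolerance $\mathrm{poly}(k)\,\rho$? Second, can a randomized polynomial time algorithm with rank at most $K$ in every trial substantially improve the factor in Theorem 6? Third, can the bit length of the chain be controlled over $\mathbb Q$ when the instances have rank greater than one?

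## References

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*, 2018.

A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire*, 52, 2004.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

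A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: theory and applications. *Foundations of Computational Mathematics*, 20, 2020.

M. Hamada and H. Hirai. Computing the nc-rank via discrete convex optimization on CAT(0) spaces. *SIAM Journal on Applied Algebra and Geometry*, 5(3), 2021.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

E. Hazan and S. Kale. Online submodular minimization. *Journal of Machine Learning Research*, 13, 2012.

G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity*, 27, 2018.

L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11(1), 1995.

R. Kötter and F. R. Kschischang. Coding for errors and erasures in random network coding. *IEEE Transactions on Information Theory*, 54(8), 2008.

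A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *ICDT*, 2005.

J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, 7, 1992.

P. Narayanamurthy and N. Vaswani. Nearly optimal robust subspace tracking. In *ICML*, 2018.

J. Nie, W. Kotłowski, and M. K. Warmuth. Online PCA with optimal regret. *Journal of Machine Learning Research*, 17, 2016.

D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9:2287–2320, 2008.

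T. Zhu and J. Shen. Residual-based sampling for online outlier-robust PCA. In *ICML*, 2022.
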